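\documentclass[letterpaper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,algorithm,algorithmic}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\Alph{subsection}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\x}{\mathbf{x}}
\newcommand{\R}{\mathbf{R}}
\newcommand{\E}{\mathbb{E}}

\title{\LARGE\bf No-Regret Planning in a Single Mission without Resets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines when a robot with one attempt at a mission can do nearly as well as a planner that knows the environment. The mission has a fixed duration and is divided into $T$ rounds. In each round the robot executes one of $K$ library trajectories and observes a noisy reward. The deterministic dynamics are unknown, the state is hidden and of any dimension, and actions may be irreversible. We prove that a smoothness class of environments admits vanishing regret against the globally optimal route if and only if it is quasi-analytic. For analytic environments the minimax average regret is $\exp(-\Theta(\sqrt{\log T/\log K}))$. For an aircraft crossing a Gaussian process wind field once, we give a necessary and sufficient condition on the spectral density. Every Mat\'ern kernel forces constant regret, while the squared exponential kernel gives $\exp(-\Theta(\sqrt{\log T\log\log T}))$.
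\end{abstract}

\section{INTRODUCTION}
An aircraft crossing an unknown wind field gets one attempt. It measures the wind only where it flies, and its early choices decide which winds it can reach later. Sun et al.\ \cite{sun} modeled this as online replanning with a trajectory library and a Gaussian process (GP) prior. They showed that an optimistic planner has vanishing regret when each of its choices is compared with the best choice \emph{from the same state}. They also noted that the comparison one really wants is with the whole route of a planner that knows the environment. They set that goal aside because of a three-state example in which the first action leads irreversibly to a good or a bad state. The usual ways around this example are to allow resets or to assume that the robot can recover from its mistakes.

We ask what is possible with neither. We fix the duration of the mission and increase the number $T$ of rounds into which it is divided, so that the robot senses and decides more often along the same route. This scaling is essential, since no algorithm can survive a decisive first round. It leaves the main difficulty in place: the robot must commit to a region long before it can take a measurement there.

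The answer depends on smoothness. Suppose that the $n$th derivatives of the reward along the library trajectories are bounded by $\mu_1\cdots\mu_n$. We prove three statements (Theorem~\ref{thm:main}).
\begin{itemize}
\item Vanishing regret against the optimal route is achievable \emph{if and only if} $\sum_n1/\mu_n=\infty$. This is the Denjoy--Carleman condition for quasi-analyticity. It holds for analytic dynamics and rewards, with no assumption of reachability, stability or observability.
\item For regular classes of this kind, the longest mission with vanishing regret has duration of order $\sum_{n\le\log T}1/\mu_n$.
\item For analytic environments the minimax regret is $\exp(-\Theta(\sqrt{\log T/\log K}))$, with constants independent of the dimension of the state.
\end{itemize}
Our algorithm begins with a short sequence of nested maneuvers, which measures high derivatives of the reward without returning to any state. From these derivatives it forecasts every possible continuation of the mission.

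We then return to the aircraft and characterize the GP priors under which one flight suffices (Theorem~\ref{thm:gp}). The squared exponential kernel used in \cite{sun} qualifies, although no algorithm attains a polynomial rate. No Mat\'ern kernel qualifies.

\section{RELATED WORK}
Three lines of work are relevant: 1. regret along the learner's own states, 2. regret against an optimal policy, and 3. universal inputs and continuation.

\medskip\noindent\textbf{Regret along the learner's own states}: The analysis in \cite{sun} adapts GP-UCB \cite{srinivas} to replanning. Vinod et al.\ \cite{vinod} bound a similar one-step regret for on-the-fly control of unknown nonlinear systems. These guarantees need no resets, but they do not charge the robot for entering a bad region.

\medskip\noindent\textbf{Regret against an optimal policy}: Standard guarantees use a finite diameter \cite{jaksch} or repeated episodes \cite{kakade,flynn}. NeoRL \cite{neorl} learns kernelized dynamics from one trajectory, under noise and Lyapunov assumptions that make the policies ergodic. Plaut et al.\ \cite{plaut} handle irreparable mistakes by querying a mentor. Carruth et al.\ \cite{carruth} treat one finite episode, as we do, and obtain bounded multiplicative regret for a simple linear system. We know of no earlier characterization of the smoothness classes that allow vanishing regret in one episode.

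\medskip\noindent\textbf{Universal inputs and continuation}: Sussmann \cite{sussmann} proved that one input can distinguish all distinguishable states of an analytic system. Sontag and Wang \cite{sontag} obtained inputs that work for all analytic systems at once. These noiseless results are the closest precedent for our upper bound, and Lemma~\ref{lem:probe} is a quantitative counterpart based on the Chen--Fliess expansion \cite{fliess}. Lemma~\ref{lem:forecast} adapts Bang's proof of the Denjoy--Carleman theorem \cite{bang,nsv} to controlled systems. Continuation with a decreasing number of Taylor coefficients appears in \cite{henrici}. The link between logarithmic spectral integrals and prediction of Gaussian processes is classical \cite{levinson}, and exact extrapolation under analytic kernels is known in Bayesian optimization \cite{vazquez,yarotsky}. Our lower bounds use variants of the classical construction of flat functions by repeated convolution \cite[Sec.~1.3]{hormander}.

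\section{PRELIMINARIES}
The state space $\mathbb X$ is an arbitrary set, and the robot starts at $\x_0$. The library is $\{\tau_1,\dots,\tau_K\}$ with $K\ge2$. Executing $\tau_k$ for time $s$ moves $\x$ to $\phi_k^s(\x)$, where $\phi_k^0$ is the identity and $\phi_k^{s+s'}=\phi_k^s\circ\phi_k^{s'}$. A \emph{plan} $U$ is a finite list of trajectories with durations. We write $|U|$ for its total duration and $\x\cdot U$ for the state it reaches from $\x$.

The mission has duration $H\ge1$ and consists of $T$ rounds of length $\Delta=H/T$. In round $t$ the robot chooses $I_t\in[K]$, moves to $\x_t=\phi_{I_t}^{\Delta}(\x_{t-1})$, and observes only
\[
v_t=f(\x_t)+\epsilon_t .
\]
Here $f$ is the reward, and the $\epsilon_t$ are independent $\mathcal N(0,\sigma^2)$ variables with $\sigma>0$. The environment $(\mathbb X,\x_0,\phi,f)$ is unknown.

Let $L_kf(\x)$ be the derivative of $f(\phi_k^s(\x))$ at $s=0$. For a word $w=k_1\cdots k_n$ of length $|w|=n$, let $L_w=L_{k_1}\cdots L_{k_n}$. Fix a known sequence $1\le\mu_1\le\mu_2\le\cdots$ and put
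\[
M_n=\mu_1\cdots\mu_n,\qquad M_0=1,\qquad \Lambda(n)=\sum_{i=1}^n\frac1{\mu_i}.
\]
The class $\mathcal E(\mu)$ consists of the environments in which, at all states reachable within time $H$, every $L_wf$ is continuously differentiable along each trajectory and
\begin{equation}\label{eq:class}
|L_wf|\le M_{|w|}.
\end{equation}

We call the class with $\mu_n=An$, $A\ge1$, \emph{analytic}. To see why, let $\tau_k$ follow $\dot\x=F_k(\x)$ in $\mathbb R^d$. Suppose that $F_k$ and $f$ are holomorphic within distance $\rho$ of the reachable set, with $\|F_k\|\le V$ and $|f|\le1$ there. Applying Cauchy's estimate $n$ times with radius $\rho/n$ gives $|L_wf|\le(nV/\rho)^n\le(eV/\rho)^nn!$ for $|w|=n$. Such systems can be irreversible. An example is $\dot x=x-x^3\pm0.1$, which has two basins that cannot be left.

We treat the $\tau_k$ also as noncommuting symbols and write $\tau_w=\tau_{k_1}\cdots\tau_{k_n}$. For a formal series $P=\sum_wP[w]\tau_w$, let $\|P\|_n=\sum_{|w|=n}|P[w]|$. The plan $U$ that executes $k_1,\dots,k_m$ for times $s_1,\dots,s_m$ has the series $E_U=e^{s_1\tau_{k_1}}\cdots e^{s_m\tau_{k_m}}$, and $\|E_U\|_n=|U|^n/n!$. Applying the fundamental theorem of calculus $q$ times along $U$ gives the Chen--Fliess expansion
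\begin{equation}\label{eq:cf}
\Big|f(\x\cdot U)-\sum_{|w|<q}E_U[w]\,L_wf(\x)\Big|\le\frac{M_q|U|^q}{q!}.
\end{equation}
Throughout, $c$ and $C$ are positive constants that do not depend on $T$ and may change from line to line.

\section{ALGORITHM}
The algorithm has integer parameters $0\le n<N$ and an accuracy $\eta\in(0,1]$. Set
\[
h_0=\frac{\eta}{(36K)^N\mu_{2N}},\qquad b=\lfloor h_0/\Delta\rfloor,\qquad h=b\Delta .
\]
A \emph{block} $B_k$ executes $\tau_k$ for $b$ rounds, and so lasts time $h$.

For each word $w$ we define a plan $U_w$, called a \emph{probe}, and a statistic $D_w$. For the empty word, $U_\emptyset=B_1$ and $D_\emptyset$ is the average of its $b$ observations. Recursively,
\begin{equation}\label{eq:probe}
U_{kw}=U_w\,U_w\,B_k\,U_w,\qquad D_{kw}=D_w^{(1)}-2D_w^{(2)}+D_w^{(3)},
\end{equation}
where $D_w^{(i)}$ is computed from the $i$th copy of $U_w$. To first order, the second difference cancels the motion caused by the copies of $U_w$ and leaves only the effect of $B_k$. This cancellation takes the place of a reset.

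The probes give estimates $\hat c_w=D_w/h^{|w|}$ of $L_wf$ for $|w|<N$. We cannot simply insert them in \eqref{eq:cf}, because that series may diverge on the time scale of the mission. Instead we propagate them along a plan $U$, discarding the highest order from time to time. Divide the time from the start of $U$ into consecutive stages $m=N,N-1,\dots,n+1$, where stage $m$ lasts $1/(3\mu_m)$. Start from $c_w(0)=\hat c_w$. During stage $m$, while $U$ executes $\tau_k$, solve
\begin{equation}\label{eq:ode}
\dot c_w=c_{kw}\quad(|w|<m),\qquad\text{with }c_v\text{ replaced by }0\text{ when }|v|=m .
\end{equation}
The \emph{forecast} is $\hat f(U)=c_\emptyset(|U|)$. Alg.~\ref{alg} combines the two steps.

\begin{algorithm}[ht]
\caption{Probe-and-Continue}\label{alg}
\begin{algorithmic}[1]
\STATE {\bf Input:} $K,T,H$, the sequence $\mu$, and integers $n<N$. Set $\eta=2^{-N}$.
\FOR{each word $w$ with $|w|<N$, in a fixed order}
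\STATE Execute $U_w$ from the current state and set $\hat c_w=D_w/h^{|w|}$.
\ENDFOR
\STATE Choose trajectories for the remaining rounds that maximize the sum of the forecasts at the ends of those rounds.\label{line:plan}
\STATE Execute them.
\end{algorithmic}
\end{algorithm}

\subsection{Analysis}
Let $J(I_1,\dots,I_T)=\frac1T\sum_{t=1}^Tf(\x_t)$. We measure regret against the best complete route, which visits its own states:
\[
\R_T=\max_{I^*\in[K]^T}J(I^*)-J(I_1,\dots,I_T),\qquad
\R_T^*=\inf_{\text{algorithms}}\ \sup_{\mathcal E(\mu)}\ \E\,\R_T .
\]
The first lemma shows that probing is brief and accurate. It is proved in the appendix.

\begin{lemma}\label{lem:probe}
Suppose that
\begin{equation}\label{eq:T}
T\ge(1+\sigma^2)\,H\,h_0^{-(2N+3)} .
\end{equation}
Then the probes take total time $S\le\eta$. With probability at least $1-\eta$,
\[
|\hat c_w-L_wf(\x)|\le\eta M_{|w|}
\]
for all $|w|<N$ and all states $\x$ reachable from $\x_0$ within time $S$.
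\end{lemma}

The second lemma turns these estimates into forecasts for all plans at once.

\begin{lemma}\label{lem:forecast}
Suppose that $\Lambda(N)-\Lambda(n)\ge3H$. Let $\x$ be reachable at time $s_0$, with $|\hat c_w-L_wf(\x)|\le2^{-N}M_{|w|}$ for all $|w|<N$. Then $|\hat f(U)-f(\x\cdot U)|\le2^{-n}$ for every plan with $|U|\le H-s_0$.
\end{lemma}
\begin{proof}
The stages last at least $H$ in total, so they cover $U$. Let $e_j$ be the largest error $|c_w-L_wf|$ over words of length $j$, with $L_wf$ evaluated along the true path. We claim that $e_j\le2^{j-m}M_j$ for all $j<m$ at the start of stage $m$. This holds for $m=N$.

Assume it for $m$, and measure time $s$ from the start of that stage. Along $\tau_k$ the derivative of $L_wf$ is $L_{kw}f$. So \eqref{eq:class} and \eqref{eq:ode} give
\[
e_m\le M_m,\qquad e_j(s)\le e_j(0)+\int_0^se_{j+1}\quad(j<m).
\]
The functions $u_j(s)=2^{j-m}M_je^{2\mu_ms}$ satisfy $u_m\ge M_m$ and $u_j'\ge u_{j+1}$ for $j<m$. Downward induction on $j$ gives $e_j\le u_j$. Since $e^{2/3}<2$, we have $e_j\le2^{j-m+1}M_j$ throughout the stage. This proves the claim for $m-1$, and it gives $e_0\le2^{1-m}\le2^{-n}$.
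\end{proof}

For the lower bounds we smooth the example of \cite{sun} and delay its payoff. Let $\zeta_N$ be a sum of independent exponential variables with rates $\mu_1/2,\dots,\mu_N/2$.

\begin{lemma}\label{lem:trap}
If $N\ge1$, $0<a\le1/8$ and $a^N\le\sigma/(2\sqrt T)$, then
\[
\R_T^*\ge\frac a8\,\Pr(\zeta_N\le H/4).
\]
\end{lemma}

We can now state the main theorem.

\begin{theorem}\label{thm:main}
\leavevmode
\begin{enumerate}
\item[(a)] Fix $\mu,K,H,\sigma$. If $\sum_n1/\mu_n=\infty$, then $\R_T^*\to0$. Otherwise $\inf_T\R_T^*>0$.
\item[(b)] Fix $\mu,K,\sigma$ and let $H$ depend on $T$. Suppose that $\sum_n1/\mu_n=\infty$, that $\mu_n/n$ is nondecreasing, and that $\mu_n$ is polynomially bounded. Put $\Lambda_T=\Lambda(\lceil\log T\rceil)$. If $H\le\Lambda_T/10$, then $\R_T^*\to0$. If $H\ge16\Lambda_T$, then $\R_T^*\ge1/128$ for large $T$.
\item[(c)] Let $\mu_n=An$. There are $c,C,T_0$, depending only on $A,H,\sigma$, such that for all $K\ge2$ and $T\ge T_0$,
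\[
c\exp\Big(-C\sqrt{\tfrac{\log T}{\log K}}\Big)\le\R_T^*\le C\exp\Big(-c\sqrt{\tfrac{\log T}{\log K}}\Big).
\]
\end{enumerate}
Alg.~\ref{alg} attains the upper bounds. The lower bounds hold even if the dynamics are known and the state is observed.
\end{theorem}

\begin{proof}[Proof sketch]
The full proof is in the appendix. At time $S$, Lemma~\ref{lem:probe} applies both to the robot's state and to the state on the optimal route. By Lemma~\ref{lem:forecast}, the same forecasts are therefore accurate for both, and the regret is $O(2^{-n})$. Condition \eqref{eq:T} allows $N\to\infty$, and $n$ can then grow precisely when $\Lambda$ is unbounded. In the analytic case both $N$ and $n$ have order $\sqrt{\log T/\log K}$.

Since $\E\zeta_N=2\Lambda(N)$, the same series governs Lemma~\ref{lem:trap}. This gives all the lower bounds for bounded $K$. For large $K$ we hide one rewarding word among $K^N$ words with small random rewards. A single path tests too few linear combinations of these rewards to find it.
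\end{proof}

For analytic environments, part (b) gives a critical mission duration of order $\log\log T$. Part (c) says that reaching a small regret $\varepsilon$ takes $K^{\Theta(\log^2(1/\varepsilon))}$ rounds.

\section{CASE STUDY: ONE FLIGHT THROUGH AN UNKNOWN WIND FIELD}
We now show that the same dichotomy arises in flight planning under a GP prior. An aircraft at position $\x=(s,y)$ must fly from $(0,0)$ to $(2,0)$. Its library has two headings, $\phi_\pm^{u}(s,y)=(s+u,y\pm u)$. Progress $s$ along the route plays the role of time, so $H=2$, and we take $T$ even. A route is \emph{feasible} if it ends at the goal. The aircraft can never revisit a point.

After each round the aircraft observes $g(\x_t)+\epsilon_t$, where $g\sim\mathrm{GP}(0,\kappa)$. The wind blows along the $s$ axis with velocity $v_{\max}\tanh g(\x)$, where $v_{\max}$ is less than the airspeed $v_0$. As in \cite{sun}, the ground speed is the airspeed plus the component of the wind along the heading. On either heading, the time per unit of progress is then $-\psi(g(\x))$, where
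\[
\psi(g)=-\frac{2}{\sqrt2\,v_0+v_{\max}\tanh g}.
\]
Thus $J=\frac1T\sum_t\psi(g(\x_t))$ is minus half the flight time. We use only that $\psi$ is smooth and bounded, with $0<\psi'\le C$. Let $\mathbf B_T$ be the least expected regret, over algorithms that fly feasible routes, against the best feasible route. The expectation includes the draw of $g$.

We assume that $g$ has continuous paths and that
\[
\kappa(\x,\x')=\int_{\mathbb R^2}e^{i\langle\omega,\x-\x'\rangle}\hat\kappa(|\omega|)\,d\omega ,
\]
where $\hat\kappa$ is positive, continuous and nonincreasing, and $-\log\hat\kappa(e^u)$ is convex in $u$. The Mat\'ern and squared exponential kernels satisfy these conditions.

\begin{theorem}\label{thm:gp}
\leavevmode
\begin{enumerate}
\item[(a)] $\mathbf B_T\to0$ if Krein's logarithmic integral diverges, that is, if
\begin{equation}\label{eq:krein}
\int_1^\infty\frac{\log\hat\kappa(\rho)}{\rho^2}\,d\rho=-\infty .
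\end{equation}
Otherwise $\liminf_T\mathbf B_T>0$.
\item[(b)] For $\kappa(\x,\x')=\alpha\exp(-\|\x-\x'\|^2/2\ell^2)$,
\[
\mathbf B_T=\exp\big(-\Theta(\sqrt{\log T\log\log T})\big).
\]
\end{enumerate}
\end{theorem}

The proof is in the appendix. Mat\'ern spectral densities decay polynomially, so they violate \eqref{eq:krein} for every value of the smoothness parameter. The density $e^{-\rho^p}$ satisfies \eqref{eq:krein} exactly when $p\ge1$. In particular, an infinitely differentiable wind field can still force constant regret.

\section{CONCLUSION}
A robot that senses and decides often enough can match the globally optimal route in one mission, with no resets and no reachability assumption, exactly when its class of environments is quasi-analytic. The optimal rates for analytic environments and for the squared exponential prior are slower than every power of $T$. The guarantees rest on extrapolation and need very large $T$, so they describe what is possible in principle. They are also statistical: we do not claim that Line~\ref{line:plan} of Alg.~\ref{alg} can be computed efficiently in general, although for the aircraft the planning step is a shortest path problem on a grid.

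\section*{APPENDIX}
\setcounter{subsection}{0}

\subsection{Proof of Lemma~\ref{lem:probe}}
Condition \eqref{eq:T} gives $\Delta\le h_0$, so $b\ge1$ and $h_0/2\le h\le h_0$. Put $\bar\mu=\mu_{2N}$, $\lambda=3^Nh$ and $z=9^Nh$. Then
\[
\lambda^2=hz,\qquad h\le\lambda\le z,\qquad Nz\bar\mu\le N8^{-N}\eta\le\eta/8 .
\]
A probe for a word of length $j<N$ has $(3^{j+1}-1)/2$ blocks, so it lasts at most $\lambda/2$. There are at most $K^N$ probes. Hence $S\le(3K)^Nh\le\eta/(12\bar\mu)$.

\emph{Bias.} Let $|w|=j$ and let $\x'$ be the state at which $U_w$ starts. The statistic $D_w$ is a linear combination of observations, with coefficients of total absolute value $4^j$. Let $P_w$ be the same combination of the series of the corresponding initial parts of $U_w$. By \eqref{eq:probe},
\[
P_\emptyset=\frac1b\sum_{i=1}^be^{i\Delta\tau_1},\qquad P_{kw}=QP_w,\qquad Q=1-2E_{U_w}+E_{U_w}^2e^{h\tau_k}.
\]
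The constant term of $Q$ vanishes, and its part of degree one is $h\tau_k$. For $i\ge1$,
\[
\|Q\|_{1+i}\le3(\lambda/2)^{1+i}\le\lambda^{1+i}\le hz^i .
\]
Also $P_\emptyset$ has constant term $1$ and $\|P_\emptyset\|_i\le z^i$. The series $P_w$ is a product of $j$ factors of type $Q$ and the factor $P_\emptyset$. So its lowest term is $h^j\tau_w$, and
\[
\|P_w\|_{j+i}\le\binom{i+j}{i}h^jz^i\le h^j(Nz)^i .
\]
Apply \eqref{eq:cf} with $q=2N$ to each observation, and use $M_{j+i}\le M_j\bar\mu^i$:
\[
|\E\hat c_w-L_wf(\x')|\le M_j\sum_{i=1}^{2N-j-1}(Nz\bar\mu)^i+\frac{4^jM_{2N}\lambda^{2N}}{(2N)!\,h^j}.
\]
Since $4^j\le(2N)!$ and $\lambda^{2N}\le h^jz^{2N-j}$, the last term is at most $M_j(z\bar\mu)^{2N-j}$. The bias is therefore at most $2Nz\bar\mu M_j\le\eta M_j/4$.

\emph{Drift.} Along any plan, $L_wf$ changes at rate at most $M_{j+1}\le\bar\mu M_j$. Both $\x$ and $\x'$ are reachable from $\x_0$ within time $S$, so $|L_wf(\x)-L_wf(\x')|\le2S\bar\mu M_j\le\eta M_j/6$.

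\emph{Noise.} By \eqref{eq:probe}, the variance of $\hat c_w$ is
\[
\frac{6^j\sigma^2}{bh^{2j}}=\frac{6^j\sigma^2\Delta}{h^{2j+1}}\le24^N\sigma^2\Delta h_0^{-2N}\le24^Nh_0^3 .
\]
By Chebyshev's inequality, the probability that some $\hat c_w$ differs from its mean by more than $\eta/2$ is at most $4(24K)^Nh_0^3/\eta^2\le\eta$. As $M_j\ge1$, the three errors sum to at most $\eta M_j$. \qed

\subsection{Proof of Lemma~\ref{lem:trap}}
\emph{The tree environment.} A particle moves on the words of length at most $N$, starting at the empty word. At a word $v$ with $d=N-|v|\ge1$ jumps remaining, it jumps at rate $\mu_d/2$ to $vk$, where $\tau_k$ is the trajectory being executed. Words of length $N$ are absorbing, and we call them leaves.

The state $\x$ is the \emph{distribution} of the particle. It evolves deterministically, under known dynamics. The reward is $f(\x)=\langle\x,\theta\rangle$, where the unknown vector $\theta$ vanishes off the leaves.

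This environment belongs to $\mathcal E(\mu)$ whenever $\|\theta\|_\infty\le1$. Indeed, let $(G_ku)(v)=\frac{\mu_d}2(u(vk)-u(v))$, with value $0$ at leaves. Then $L_{k_1}\cdots L_{k_n}f(\x)=\langle\x,G_{k_1}\cdots G_{k_n}\theta\rangle$. If $u$ vanishes where $d>n$, then $G_ku$ vanishes where $d>n+1$, and $\|G_ku\|_\infty\le\mu_{n+1}\|u\|_\infty$. Induction gives \eqref{eq:class}.

\emph{Two rewards.} Let $\theta^+$ equal $1$ on leaves with first letter $1$, and $-1$ on the other leaves. Let $\theta^-=-\theta^+$. In each case a constant choice of trajectory is optimal.

Put $s_0=2a/\mu_N\le H/4$. The mass on the leaves at time $s_0$ is at most $(\mu_Ns_0/2)^N=a^N$. So, for the same actions, the mean observations under $\theta^+$ and $\theta^-$ differ by at most $\sigma/\sqrt T$ until time $s_0$. The laws of the histories up to that time have Kullback--Leibler divergence at most $1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$.

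The first jump occurs by time $s_0$ with probability $1-e^{-a}\ge a/2$. Given that it does, let $W\in[0,1]$ be the probability that it records the letter $1$. This is a function of the actions up to time $s_0$, so $\E_+(1-W)+\E_-W\ge1/2$.

The remaining jumps take an independent time distributed as $\zeta_{N-1}$. Mass that records a wrong first letter by time $s_0$, and is absorbed within a further time $H/4$, loses $2$ in at least half of the rounds. The two expected regrets therefore sum to at least $\frac a2\cdot\frac12\Pr(\zeta_{N-1}\le H/4)$. Since $\zeta_{N-1}\le\zeta_N$, the lemma follows. \qed

\subsection{Proof of Theorem~\ref{thm:main}}
Suppose that \eqref{eq:T} holds with $\eta=2^{-N}$, and that $\Lambda(N)-\Lambda(n)\ge3H$. The probing rounds contribute at most $2S/H\le2\eta$ to the regret. Failure of the event in Lemma~\ref{lem:probe} contributes at most $2\eta$ in expectation.

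On that event, Lemma~\ref{lem:forecast} applies at time $S$ to the robot's state and to the state on the optimal route. The robot's continuation has a total forecast at least as large as the continuation of the optimal route. So the remaining rounds contribute at most $2\cdot2^{-n}$, and
\begin{equation}\label{eq:upper}
\E\R_T\le4\eta+2^{1-n}\le2^{2-n}.
\end{equation}

\emph{Part (a).} If $\Lambda$ is unbounded, then every $n$ has a suitable $N$, and \eqref{eq:T} holds for large $T$. So $\R_T^*\to0$.

If $\Lambda$ is bounded, then $\zeta_\infty=\lim_N\zeta_N$ has finite mean. Choose $m$ with $\E(\zeta_\infty-\zeta_m)\le H/16$. Independence and Markov's inequality give $\Pr(\zeta_\infty\le H/4)\ge\frac12\Pr(\zeta_m\le H/8)>0$. Apply Lemma~\ref{lem:trap} with $a=1/8$ and $N$ large.

\emph{Part (b).} Take $N=\lceil(\log T)^{1/3}\rceil$. If $H\le\Lambda_T/10$, the logarithm of the right side of \eqref{eq:T} is $O(N^2)$, so \eqref{eq:T} holds for large $T$. The ratio $\Lambda(m)/\sum_{i\le m}i^{-1}$ is nonincreasing in $m$, because it is a weighted average of the nonincreasing numbers $i/\mu_i$. Hence $\Lambda_T\le\Lambda(N^3)\le3\Lambda(N)$, which gives $3H\le0.9\Lambda(N)$. For every fixed $n$, the bound \eqref{eq:upper} thus applies once $T$ is large.

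For the lower bound, use Lemma~\ref{lem:trap} with $a=1/8$ and $N=\lceil\log T\rceil$. If $H\ge16\Lambda_T$, then $\E\zeta_N\le H/8$, so $\Pr(\zeta_N\le H/4)\ge1/2$.

\emph{Part (c), upper bound.} Put $r=\sqrt{\log T/\log K}$. The right side of \eqref{eq:T} is at most $K^{CN^2}$, so we may take $N=\lfloor cr\rfloor$. Let $n+1=\lfloor(N+1)e^{-3AH}\rfloor$. If $n\ge0$, then $\Lambda(N)-\Lambda(n)\ge A^{-1}\log\frac{N+1}{n+1}\ge3H$, and \eqref{eq:upper} gives the claim. Otherwise $r$ is bounded, and $\R_T\le2$ suffices.

\emph{Part (c), lower bound for bounded $K$.} When $\mu_d=Ad$, the variable $\zeta_N$ has the law of the maximum of $N$ independent exponentials of rate $A/2$. So $\Pr(\zeta_N\le H/4)=(1-e^{-AH/8})^N$. Lemma~\ref{lem:trap} with $N=\lceil\sqrt{\log T}\rceil$ and $a=e^{-N}/8$ gives $\R_T^*\ge e^{-C\sqrt{\log T}}$ for large $T$. This settles $K\le K_0$, for any constant $K_0=K_0(A,H,\sigma)$.

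\emph{Part (c), lower bound for $K>K_0$.} Use the tree environment with $j=\lceil r\rceil$ and $N=4j$. Put $Y=K^j$, so that there are $Y^4$ leaves. For $T\ge T_0$ we have $T\ge2N$. Let $p_t$ be the vector of leaf masses after round $t$, and let $\bar p=\frac1T\sum_tp_t$. Then $J=\langle\theta,\bar p\rangle$ and $\|\bar p\|_1\le1$.

\emph{Step 1: every leaf can receive substantial mass.} Given a leaf $w$, execute its letters in order, each for a slot of $\lfloor T/(2N)\rfloor$ rounds. A slot lasts between $H/(4N)$ and $H/(2N)$. On the set where the $i$th jump falls in the $i$th slot for every $i$, the joint density of the jump times is at least $(A/2)^NN!\,e^{-AHN/4}$. On this set the particle reaches $w$ by time $H/2$. Using $N!\ge(N/e)^N$, this route has
\[
\bar p(w)\ge q:=\beta^N,\qquad\beta=\frac{AHe^{-AH/4}}{16e}<1 .
\]
We take $K_0$ large enough that $q/16\ge Y^{-1/8}$ for every $j\ge1$.

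\emph{Step 2: each route stays near a small subspace.} Cut $[0,H]$ into at most $2AHY$ intervals of length at most $1/(AY)$. Apply \eqref{eq:cf} to order $j$ from the first state $\x$ of an interval. For all $\|\theta\|_\infty\le1$, the remainder is at most $Y^{-j}\le1/T$. The coefficients $L_vf(\x)$ with $|v|<j$ are at most $Y$ linear functionals of $\theta$. By duality, each $p_t$ in the interval is within $1/T$ of their span in $\ell_1$, and hence in $\ell_2$. So for every route, all the $p_t$ lie within $1/T$ of one subspace of dimension at most $2AHY^2$.

\emph{Step 3: a planted leaf is not detected.} Let $\varepsilon=Y^{-1/4}$, and let $Z$ be a standard Gaussian vector indexed by the leaves. Fix an algorithm. Let $P_0$ be the law of its history when $\theta=\varepsilon Z$. Let $P_w$ be the law when $1/2$ is added to coordinate $w$ of this vector.

Under $P_0$, the actions depend on $Z$ only through past observations. The posterior of $Z$ is therefore Gaussian, with some mean $m$ and covariance
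\[
\Sigma=(I+\Gamma)^{-1},\qquad\Gamma=(\varepsilon/\sigma)^2\sum_tp_tp_t^\top .
\]
With $B=1/(2\varepsilon)$, the likelihood ratio of the histories is
\[
\frac{dP_w}{dP_0}=\E_0\big[e^{BZ_w-B^2/2}\mid\text{history}\big]=e^{Bm_w-B^2(1-\Sigma_{ww})/2}.
\]
Since $\E_0m_w=0$, we get $\sum_w\mathrm{KL}(P_0\|P_w)=\frac{B^2}2\E_0\operatorname{tr}(I-\Sigma)$. Use $I-\Sigma\preceq I$ on the subspace of Step 2, and $I-\Sigma\preceq\Gamma$ on its orthogonal complement. This bounds the trace by $2AHY^2+\sigma^{-2}$. The average of $\mathrm{KL}(P_0\|P_w)$ over the $Y^4$ leaves is thus at most $CY^{-3/2}$.

\emph{Step 4: the regret.} At most $2/q$ leaves have $\bar p(w)>q/2$. By Pinsker's inequality, some leaf $w$ satisfies
\[
P_w\big(\bar p(w)>q/2\big)\le\frac{2}{qY^4}+CY^{-3/4}.
\]
Also $\Pr(\varepsilon\|Z\|_\infty>q/16)\le2Y^4\exp(-Y^{1/4}/2)$. For large $K_0$, both bounds are at most $1/4$.

When neither event occurs, $\|\theta\|_\infty\le1$, the best route earns at least $q/2-q/16$, and the algorithm earns at most $q/4+q/16$. Regret is nonnegative, so some environment in $\mathcal E(\mu)$ has expected regret at least $q/16\ge\beta^{4r+4}/16$. \qed

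\subsection{Proof of Theorem~\ref{thm:gp}}
Let $\Omega=[0,2]\times[-2,2]$ and $V(u)=-\log\hat\kappa(e^u)$. The right derivative $V'$ is nonnegative and nondecreasing. For $n\ge1$ define
\[
\rho_n=\exp\big(\inf\{u\ge0:V'(u)\ge n\}\big)\in[1,\infty].
\]
The integral in \eqref{eq:krein} equals $-V(0)-\int_0^\infty V'e^{-u}du$, while $\sum_n1/\rho_n=\int_0^\infty\lfloor V'\rfloor e^{-u}du$. So \eqref{eq:krein} holds exactly when $\sum_n1/\rho_n=\infty$.

\medskip\noindent\textbf{Upper bounds.} Assume \eqref{eq:krein}, so that every $\rho_n$ is finite. Put $a_n^2=\int(1+|\omega|^2)^n\hat\kappa(|\omega|)\,d\omega$ and $R=\rho_{2n+3}$. For $\rho\ge R$ we have $\hat\kappa(\rho)\le\hat\kappa(R)(R/\rho)^{2n+3}$, and monotonicity gives $\pi R^2\hat\kappa(R)\le a_0^2$. Splitting the integral at $|\omega|=R$ yields
\[
a_n^2\le3a_0^2(2\rho_{2n+3}^2)^n .
\]
Hence $\sum_n(a_0/a_n)^{1/n}=\infty$. Carleman's inequality, $\sum_n(b_1\cdots b_n)^{1/n}\le e\sum_nb_n$ for $b_n\ge0$, now gives $\sum_na_{n-1}/a_n=\infty$.

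Set $\mu_n=4a_{n+2}/a_{n+1}$. This sequence is nondecreasing by the Cauchy--Schwarz inequality, and $\sum_n1/\mu_n=\infty$. The operators $L_\pm=\partial_s\pm\partial_y$ commute, so there are $n+1$ distinct $L_w$ of order $n$. The Sobolev embedding $H^2(\Omega)\subset C(\Omega)$ gives $\E\sup_\Omega|L_wg|\le C2^{n/2}a_{n+2}$ for each of them. Since $M_n=4^na_{n+2}/a_2$, the variable
\[
X=\sup_w\sup_\Omega|L_wg|/M_{|w|}
\]
has finite mean.

Fix $z\ge1$. Except with probability $C/z$ we have $X\le z$, and then $g/z$ satisfies \eqref{eq:class}. Run the probes on the observations divided by $z$, which only reduces the noise. Lemmas~\ref{lem:probe} and~\ref{lem:forecast}, applied at $\x_0$, estimate $g/z$ at every reachable grid point with error at most $\varepsilon=2^{-n}$. Then fly the best feasible continuation for the estimated field.

Let $y_S$ be the aircraft's offset at time $S\le1$, and let $y^*$ be an optimal route. The median of $y^*(s)$, $y_S-(s-S)$ and $y_S+(s-S)$ is a feasible continuation that stays within $2S$ of $y^*$. Since $|\partial_yg|\le z\mu_1$ and $S\le\eta$, we obtain
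\begin{equation}\label{eq:bayes}
\mathbf B_T\le C(z\eta+z\varepsilon+1/z).
\end{equation}
Take $z=2^{n/2}$. Then $\limsup_T\mathbf B_T\le C2^{-n/2}$ for every $n$, which proves the first assertion of (a).

For the squared exponential kernel, $a_n\le C^{n+1}\sqrt{n!}$. So $\E X<\infty$ also holds for $\mu_n=A\sqrt n$, with $A$ a large constant. Apply Lemma~\ref{lem:probe} with $\eta=(N!)^{-1/2}$, and forecast by inserting the $\hat c_w$ directly in \eqref{eq:cf} with $q=N$. The error is
\[
\varepsilon\le\eta\sum_{j\ge0}\frac{M_j2^j}{j!}+\frac{M_N2^N}{N!}\le C^N\eta .
\]
With $z=\eta^{-1/2}$, \eqref{eq:bayes} gives $\mathbf B_T\le C^N(N!)^{-1/4}$. The logarithm of the right side of \eqref{eq:T} is $O(N^2\log N)$, so we may take $N=\lfloor c\sqrt{\log T/\log\log T}\rfloor$. This proves the upper bound in (b).

\medskip\noindent\textbf{A change of measure.} Let $\mathcal H$ be the reproducing kernel Hilbert space of $\kappa$. Its squared norm is a constant multiple of $\int|\hat F(\omega)|^2/\hat\kappa(|\omega|)\,d\omega$. We use two standard facts \cite{bogachev}. First, the support of a centered Gaussian measure on a separable Banach space is the closure of its reproducing kernel Hilbert space. Second, for $F\in\mathcal H$, the law of $g+F$ has a density with respect to the law of $g$ whose second moment is $\exp\|F\|_{\mathcal H}^2$ (Cameron--Martin).

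Let $F$ be random and independent of $g$, with $\|F\|_{\mathcal H}\le R$. Suppose that an algorithm has regret at least $\delta$ with probability at least $p$ in the field $g+F$. By the Cauchy--Schwarz inequality, its expected regret in the field $g$ is at least
\begin{equation}\label{eq:cm}
e^{-R^2}\delta p^2 .
\end{equation}

\medskip\noindent\textbf{Lower bound in (a).} Suppose that $\sum_n1/\rho_n<\infty$. Let $d_{-1}=d_0=d$ and $d_n=\min(d,\sqrt2/\rho_n)$ for $n\ge1$, with $d>0$ so small that $\sum_nd_n\le1/8$. Let $\chi$ be the density of a sum of independent uniform variables on the intervals $[-d_n,d_n]$. It is continuous, nonnegative, positive at $0$, and supported in $[-1/8,1/8]$.

Only finitely many $d_n$ differ from $\sqrt2/\rho_n$. For $\rho=\sqrt2|\xi|\ge1$ we therefore have
\[
|\hat\chi(\xi)|\le\frac C{\rho^2}\prod_{n\ge1}\min(1,\rho_n/\rho)
=\frac C{\rho^2}\exp\Big(-\int_0^{\log\rho}\lfloor V'\rfloor\,du\Big)\le C\hat\kappa(\rho).
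\]
So the bumps $F_\pm(s,y)=\chi(s-1)\chi(y\mp3/4)$ satisfy $|\hat F_\pm(\omega)|\le C\hat\kappa(|\omega|)$, and they belong to $\mathcal H$.

Add one of the two bumps to $g$, chosen uniformly at random. The offset $y(7/8)$ of the aircraft is independent of this choice. A route with $y(7/8)\le0$ misses the support of $F_+$, and a route with $y(7/8)\ge0$ misses that of $F_-$. So, given $g$, the aircraft misses the bump with probability at least $1/2$.

If $g=0$ and $T$ is large, a feasible route through the middle of the bump gains a constant $c>0$ over every route that misses it. It still gains $c/2$ when $\sup_\Omega|g|$ is below a small constant, and this event has positive probability. Now \eqref{eq:cm} gives $\liminf_T\mathbf B_T>0$.

\medskip\noindent\textbf{Lower bound in (b).} We construct a near tie between two routes and break it by a perturbation that cannot be seen near the start. Feasible routes satisfy $|y(s)|\le m(s):=\min(s,2-s)$. For a field $G$, let $J_\pm(G)$ be the values of the two routes $y=\pm m$, and let $\Phi(G)=J_+(G)-J_-(G)$.

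Define $g_0$ on $\Omega$ by $\psi(g_0)=\psi(0)+\gamma y^2$, with a small constant $\gamma>0$. Let $\mathcal O$ be a ball around $g_0$ in $C^1(\Omega)$ on which $|\partial_y\psi(G)-2\gamma y|\le\gamma/100$.

\emph{Step 1: a late decision is costly.} Let $G\in\mathcal O$, and let $y$ be a feasible route with $y(1)\ge0$. Then $m+y\ge(2m-1)_+$. With $D=m-y$ and $W=(2m-1)_+-1/100$, integration in $y$ gives
\[
J_+-J(y)\ge\frac\gamma T\sum_tD(t\Delta)W(t\Delta).
\]
On $[0,1]$ the function $D$ is nonnegative and nondecreasing. There $W$ changes sign only at $s_1=0.505$ and has positive integral. Since $DW\ge D(s_1)W$ on $[0,1]$, this half contributes at least $cD(s_1)$ for large $T$. The reflected argument shows that the other half is nonnegative. Thus $J_+-J(y)\ge c\,(s_0-y(s_0))$ for every $s_0\le1/2$. In the same way, routes with $y(1)\le0$ have $J(y)\le J_-$.

Consequently, if $\Phi(G)\ge\delta$, every route with $y(s_0)\le0$ has regret at least $\min(\delta,cs_0)$. The mirror statement holds if $\Phi(G)\le-\delta$.

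\emph{Step 2: near ties occur.} The functions
\[
F_i(s,y)=\sqrt\alpha\,e^{-(s^2+y^2)/2\ell^2}\,\frac{(s/\ell)^i}{\sqrt{i!}}\,\frac y\ell\qquad(i\ge0)
\]
belong to the standard orthonormal basis of $\mathcal H$, and $\|F_i\|_{C^1(\Omega)}\to0$. They are odd in $y$ and positive when $s,y>0$. So on $\mathcal O$, the derivative of $\Phi$ in the direction $F_i$ is a sum of nonnegative terms. Keeping the terms with $s\in[1/2,3/2]$ bounds it below by $c_1^{i+1}/\sqrt{i!}$, for a constant $c_1>0$ and all large $T$. Also $\Phi(g_0)=0$, and $\Phi$ is $C$-Lipschitz in the supremum norm. Set
\[
N=\Big\lceil C_1\sqrt{\tfrac{\log T}{\log\log T}}\Big\rceil,\qquad\delta=\frac{c_1^{N+1}}{2\sqrt{N!}},\qquad s_0=\frac{\ell}{N!},
\]
with $C_1$ a large constant.

The space $\mathcal H$ contains every polynomial times $e^{-(s^2+y^2)/2\ell^2}$, so it is dense in $C^1(\Omega)$. Hence $g$ lies in any fixed ball around $g_0$ with positive probability. Choose a small constant $u_0\in(0,1]$, and then a sufficiently small ball. For $g$ in that ball and $T$ large, the fields $g+uF_0+u'F_N$ with $|u|\le u_0$ and $|u'|\le1$ lie in $\mathcal O$, and $|\Phi(g)|\le c_1u_0/2$. So $u\mapsto\Phi(g+uF_0)$ has a zero in $[-u_0/2,u_0/2]$.

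Draw $u$ uniformly from $[-u_0,u_0]$ and put $G=g+uF_0$. With probability at least $c\delta$, the field $g$ is in the ball and $|\Phi(G)|\le\delta$. In that case
\[
\Phi(G+F_N)\ge\delta,\qquad\Phi(G-F_N)\le-\delta .
\]

\emph{Step 3: the sign is not seen in time.} At reachable points with $s\le s_0$ we have $|F_N|\le\sqrt\alpha\,(N!)^{-N}\le\sigma/(2\sqrt T)$. As in Lemma~\ref{lem:trap}, given $G$, the histories up to time $s_0$ in the fields $G\pm F_N$ have total variation distance at most $1/2$. With a uniformly random sign, the aircraft therefore incurs the regret of Step 1 with conditional probability at least $1/4$.

Apply \eqref{eq:cm} to $F=uF_0\pm F_N$, which has norm at most $2$. This gives
\[
\mathbf B_T\ge c\,\delta^2\min(\delta,s_0)\ge e^{-CN\log N}\ge\exp\big(-C\sqrt{\log T\log\log T}\big),
\]
and completes the proof. \qed

\begin{thebibliography}{99}\small
\bibitem{sun} W. Sun, N. Sood, D. Dey, G. Ranade, S. Prakash, and A. Kapoor, ``No-regret replanning under uncertainty,'' arXiv:1609.05162, 2016.
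\bibitem{srinivas} N. Srinivas, A. Krause, S. Kakade, and M. Seeger, ``Gaussian process optimization in the bandit setting: No regret and experimental design,'' in \emph{ICML}, 2010.
\bibitem{vinod} A. P. Vinod, A. Israel, and U. Topcu, ``On-the-fly control of unknown nonlinear systems with sublinear regret,'' arXiv:2206.11103, 2022.
\bibitem{jaksch} T. Jaksch, R. Ortner, and P. Auer, ``Near-optimal regret bounds for reinforcement learning,'' \emph{JMLR}, vol.~11, 2010.
\bibitem{kakade} S. Kakade, A. Krishnamurthy, K. Lowrey, M. Ohnishi, and W. Sun, ``Information theoretic regret bounds for online nonlinear control,'' in \emph{NeurIPS}, 2020.
\bibitem{flynn} H. Flynn, J. Watson, I. Posner, and J. Peters, ``Posterior sampling reinforcement learning with Gaussian processes for continuous control: Sublinear regret bounds for unbounded state spaces,'' arXiv:2603.08287, 2026.
\bibitem{neorl} B. Sukhija, L. Treven, F. D\"orfler, S. Coros, and A. Krause, ``NeoRL: Efficient exploration for nonepisodic RL,'' in \emph{NeurIPS}, 2024.
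\bibitem{plaut} B. Plaut, H. Zhu, and S. Russell, ``Avoiding catastrophe in online learning by asking for help,'' in \emph{ICML}, 2025.
\bibitem{carruth} J. Carruth, M. F. Eggl, C. Fefferman, C. W. Rowley, and M. Weber, ``Controlling unknown linear dynamics with bounded multiplicative regret,'' \emph{Rev. Mat. Iberoam.}, vol.~38, 2022.
\bibitem{sussmann} H. J. Sussmann, ``Single-input observability of continuous-time systems,'' \emph{Math. Systems Theory}, vol.~12, 1979.
\bibitem{sontag} E. D. Sontag and Y. Wang, ``Uniformly universal inputs,'' in \emph{Analysis and Design of Nonlinear Control Systems}. Springer, 2008.
\bibitem{fliess} M. Fliess, ``Fonctionnelles causales non lin\'eaires et ind\'etermin\'ees non commutatives,'' \emph{Bull. Soc. Math. France}, vol.~109, 1981.
\bibitem{bang} T. Bang, ``The theory of metric spaces applied to infinitely differentiable functions,'' \emph{Math. Scand.}, vol.~1, 1953.
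\bibitem{nsv} F. Nazarov, M. Sodin, and A. Volberg, ``Lower bounds for quasianalytic functions, I. How to control smooth functions?'' arXiv:math/0208233, 2002.
\bibitem{henrici} P. Henrici, ``An algorithm for analytic continuation,'' \emph{SIAM J. Numer. Anal.}, vol.~3, 1966.
\bibitem{levinson} N. Levinson and H. P. McKean, ``Weighted trigonometrical approximation on $R^1$ with application to the germ field of a stationary Gaussian noise,'' \emph{Acta Math.}, vol.~112, 1964.
\bibitem{vazquez} E. Vazquez and J. Bect, ``Convergence properties of the expected improvement algorithm with fixed mean and covariance functions,'' \emph{J. Statist. Plann. Inference}, vol.~140, 2010.
\bibitem{yarotsky} D. Yarotsky, ``Examples of inconsistency in optimization by expected improvement,'' arXiv:1109.1320, 2011.
\bibitem{hormander} L. H\"ormander, \emph{The Analysis of Linear Partial Differential Operators I}. Springer, 1983.
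\bibitem{bogachev} V. I. Bogachev, \emph{Gaussian Measures}. American Mathematical Society, 1998.
\end{thebibliography}

\end{document}
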